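# Sharp Bounds on the Delay of Arithmetic Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arithmetic encoder may have to read many letters beyond a given source sequence before that sequence can be decoded. We bound this delay, uniformly over the sequence, for a memoryless source whose likeliest letter has probability $\alpha$. The delay exceeds $d$ with probability at most $\alpha^d(1+2d\log(1/\alpha))$. For $\alpha=1/8,1/16,\ldots$, both this bound and the resulting bound on the mean are best possible. The expected delay is also at most $\frac1{1-\alpha}+\lceil\log\frac1{1-\alpha}\rceil+3$, and the coefficient of the logarithm cannot be reduced. For every non-dyadic source, the first term is a lower bound on the worst-case expected delay. For such a source, the factor $d$ in the tail bound can be replaced by a constant if and only if neither the first nor the last letter has probability $\alpha$. Finally, over all sources with memory whose conditional letter probabilities are at most $\alpha$, where $1/2<\alpha<1$, we determine the largest expected delay up to an additive constant. There the logarithm has coefficient 2.

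## I. Introduction

Elias' arithmetic code [3] represents a growing source sequence by a shrinking subinterval of $[0,1)$, and transmits the binary digits shared by all points of that interval. Source intervals are generally not aligned with binary intervals, so the decoder lags behind the encoder. The *delay* $D$ of a sequence $x^n$ is the number of further letters that must be encoded before all of $x^n$ is recovered. It is usually unbounded, and one seeks bounds on its tail and mean that hold for every $x^n$.

Consider a memoryless source with largest letter probability $\alpha$. We write $\bar\alpha=1-\alpha$ and use base 2 logarithms. Gallager [4] bounded the expected delay in terms of $\alpha$ and the smallest letter probability; see also [5]. Shayevitz, Zamir and Feder [1, Theorem 1] proved that
$$\Pr(D>d\mid x^n)\le 4\alpha^d\big(1+d\log(1/\alpha)\big),\qquad 
\mathbb E(D\mid x^n)\le \mathcal D_1(\alpha)\triangleq1+\frac{4\alpha(\bar\alpha+\log(1/\alpha))}{\bar\alpha^2}.$$
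They also stated a refinement $\mathcal D_2(\alpha)$, and tightened Gallager's bound to
$$\mathcal D_{mg}(\alpha)\triangleq1+\frac{\log(8e^2)}{\log(1/\alpha)}.$$
The best tail bound we know of is due to the same authors with Meron [2, Corollary 2]:
$$\Pr(D>d\mid x^n)\le \alpha^d\big(2\kappa+2+2d\log(1/\alpha)\big),\qquad 2\kappa+2\approx4.83. \tag{1}$$
As $\alpha\to1$, $\mathcal D_{mg}$ is about $4.08/\bar\alpha$. Truncating (1) at 1 and summing gives about $3.7/\bar\alpha$.

In Theorem 1 (Section III) we replace the constant $4.83$ in (1) by 1. By a separate argument we also prove
$$\mathbb E(D\mid x^n)\le \frac1{\bar\alpha}+\Big\lceil\log\frac1{\bar\alpha}\Big\rceil+3 .$$
Theorem 2 (Section IV) gives converses. The new tail bound is exact for $\alpha=2^{-k}$, $k\ge3$. The term $1/\bar\alpha$ is needed for every *non-dyadic* source, meaning one whose probabilities are not all integer powers of two. The coefficient of the logarithm is attained along a sequence of binary sources.

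It was remarked in [2, Remark 6] that the order of the alphabet affects the bounding technique. Theorem 3 (Section V) shows that for a non-dyadic source the order decides whether the factor $d$ is needed at all. Theorem 4 (Section VI) treats sources with memory whose conditional probabilities are at most $\alpha$.

Our upper bounds start from the *forbidden points* of [1], [2]. Given $x^n$, the delay can also be viewed as the running time of the Han–Hoshi interval algorithm [6], with the maximal binary subintervals of the source interval as target. For a fixed alphabet, the entropy bound of [6] already points to the leading term $1/\bar\alpha$, though with a remainder of order $1/(\bar\alpha\log(1/\bar\alpha))$.

## II. Arithmetic Coding in Brief

The alphabet is $\{0,\ldots,K-1\}$, $K\ge2$, with positive probabilities $p_0,\ldots,p_{K-1}$. A word $w$ of probability $P(w)$ is mapped to $\mathcal I(w)=[f(w),f(w)+P(w))$, where $f$ vanishes on the empty word and
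$$f(wx)=f(w)+P(w)\sum_{y<x}p_y .$$
A *binary interval* is one of the form $[i2^{-k},(i+1)2^{-k})$ with $i,k$ integers. As in [1], the delay of the *history* $x^n$ is the least $d\ge0$ for which some binary interval $B$ satisfies
$$\mathcal I(x^{n+d})\subseteq B\subseteq\mathcal I(x^n).$$

Rescale $\mathcal I(x^n)$ to $[0,1)$. The image of $\mathcal I(x^nw)$ is the *cell* of $w$, and its *level* is the number of letters in $w$. Its *children* are the cells of the words $wx$. For a memoryless source the cell of $w$ is simply $\mathcal I(w)$.

An interval $I=[a,b)$ *blocks* a word with cell $C$ if no binary interval $B$ satisfies $a+(b-a)C\subseteq B\subseteq I$. Taking $I=\mathcal I(x^n)$, we have
$$\Pr(D>d\mid x^n)=\sum_{\text{blocked }C\text{ of level }d}|C|,\qquad \mathbb E(D\mid x^n)=\sum_{\text{blocked }C}|C|. \tag{2}$$

We use one classical fact [7]: the orbits of an irrational rotation of the circle are uniformly distributed, uniformly in the starting point. In particular they are dense.

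## III. Memoryless Source

**Theorem 1.** *For every memoryless source with largest letter probability $\alpha$, every history $x^n$ and every $d\ge0$,*
$$\Pr(D>d\mid x^n)\le\alpha^d\big(1+2d\log(1/\alpha)\big). \tag{3}$$
*The expected delay satisfies both*
$$\mathbb E(D\mid x^n)\le\frac1{\bar\alpha}+\frac{2\alpha\log(1/\alpha)}{\bar\alpha^2}\triangleq\mathcal D_a(\alpha) \tag{4}$$
*and*
$$\mathbb E(D\mid x^n)\le\frac1{\bar\alpha}+\Big\lceil\log\frac1{\bar\alpha}\Big\rceil+3\triangleq\mathcal D_b(\alpha). \tag{5}$$

The idea behind (5) is to treat all levels at once. A blocked cell with only one blocked child releases at least a fraction $\bar\alpha$ of its length to the decoder. The total length released is at most 1, so these cells contribute at most $1/\bar\alpha$ to (2). Every further blocked child separates two neighboring forbidden points, and each such pair is separated only once.

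We first recall the forbidden points. If $I=\mathcal I(x^n)$ is binary then $D=0$, so assume it is not. The smallest binary interval containing $I$ has its midpoint in the interior of $I$. Starting there, move left repeatedly by the largest power of two that does not pass the edge of $I$, and do the same to the right. On each side the steps are decreasing powers of two, none exceeding half the length of that binary interval. Hence every step traverses a binary interval contained in $I$.

After rescaling, denote the points visited by
$$\cdots<l_2<l_1<l_0=c=r_0<r_1<r_2<\cdots.$$
A sequence that reaches 0 or 1 stays there. The visited points in $(0,1)$ are the *forbidden points*. Each step covers more than half of the remaining distance, so
$$l_{i+1}\le l_i/2,\qquad l_i\le c\,2^{-i},\qquad 1-r_i\le(1-c)2^{-i}. \tag{6}$$

Call a cell *marked* if its interior contains a forbidden point. An unmarked cell lies within a single step, so **every blocked cell is marked**.

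For each marked cell $C$ that has a marked child, choose a longest marked child $C^+$. The other marked children are called *side cells*. A *gap* is a pair of consecutive forbidden points.

**Lemma 1.** *Suppose that no child is longer than $\alpha$ times its parent. Then*
$$\mathbb E(D\mid x^n)\le\frac1{\bar\alpha}+\sum_{\text{side cells }S}\min\{1,|S|/\bar\alpha\}. \tag{7}$$
*Moreover, the side cells can be assigned to distinct gaps so that:*

- *a cell $S$ assigned to $(l_{i+1},l_i)$ begins to the left of $l_i$ and has $|S|\le l_i$;*
- *a cell $S$ assigned to $(r_i,r_{i+1})$ ends to the right of $r_i$ and has $|S|\le1-r_i$.*

*Proof.* For a marked cell $C$, let $u(C)$ be the total length of its unmarked children. Since $|C^+|\le\alpha|C|$, we have $\bar\alpha|C|\le u(C)+\sum_S|S|$, where the sum is over the side cells that are children of $C$. This also holds if $C$ has no marked child. Since $|C|\le1$, it follows that
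$$|C|\le u(C)/\bar\alpha+\sum_S\min\{1,|S|/\bar\alpha\}.$$
Descendants of unmarked cells are unmarked, so the unmarked children of marked cells are pairwise disjoint. Thus $\sum_Cu(C)\le1$, and summing over marked $C$ gives (7).

Let $S$ be a side cell with parent $C$. If $S$ is to the left of $C^+$, assign it the gap formed by its largest interior forbidden point and the next forbidden point to the right. If $S$ is to the right of $C^+$, use its smallest interior forbidden point and the next one to the left. These points exist because $C^+$ is marked and forbidden points accumulate only at 0 and 1.

Both ends of the gap are interior to $C$, and no child of $C$ has this property. Hence the gap determines $C$. Two side cells on the same side of $C^+$ receive different gaps. So do two on opposite sides, since a forbidden point of $C^+$ lies between them. The assignment is therefore one-to-one.

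Suppose $S$ is assigned to $(l_{i+1},l_i)$. One of these two points is interior to $S$, so $S$ begins to the left of $l_i$. If $S$ is left of $C^+$, then $S\subseteq[0,l_i)$. Otherwise $C^+\subseteq[0,l_i)$ and $|S|\le|C^+|$. In both cases $|S|\le l_i$. The other gaps are symmetric. ∎

*Proof of Theorem 1.* Suppose all cells of level $d$ have length at most $\gamma\le1$, and let $m\ge0$ be an integer. A marked cell either has one of $l_m,\ldots,l_0,r_1,\ldots,r_m$ in its interior, or is disjoint from $[l_m,r_m)$. By (6),
$$\Pr(D>d\mid x^n)\le(2m+1)\gamma+2^{-m}.$$
If $\gamma\le1/2$, choose $m$ with $2^{-m-2}\le\gamma\le2^{-m-1}$. The right side is linear in $\gamma$, and agrees with the concave function $\gamma(1+2\log(1/\gamma))$ at both ends of this range. Therefore
$$\Pr(D>d\mid x^n)\le\gamma\big(1+2\log(1/\gamma)\big). \tag{8}$$
For $1/2\le\gamma\le1$ the right side of (8) is at least 1, again by concavity. Taking $\gamma=\alpha^d$ proves (3), and summing over $d\ge0$ proves (4).

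Put $\tau=\ln(1/\alpha)$. Then
$$\mathcal D_a(\alpha)=1+\frac1{e^\tau-1}+\frac{2}{\ln2}\cdot\frac{\tau}{4\sinh^2(\tau/2)}. \tag{9}$$
The last term decreases with $\tau$ and equals 4 at $\alpha=1/2$. So (4) implies (5) when $\alpha\le1/2$.

Now let $\alpha>1/2$, and let $M$ be the likeliest letter. The child given by $M$ is the longest child, so it is never a side cell. Put
$$m=\lceil\log(1/\bar\alpha)\rceil,\qquad \lambda=\frac1{\bar\alpha}\sum_{x<M}p_x .$$
Let $S$ be assigned to $(l_{i+1},l_i)$. Let $C$ be its parent and $x$ its last letter, and put $y=c2^{-i}\ge l_i$.

- If $x<M$, then $|S|\le\lambda\bar\alpha$ and $|S|\le y$. Hence $|S|/\bar\alpha\le\min\{\lambda,2^my\}$.
- If $x>M$, the child of $C$ given by $M$ lies to the left of $S$, and thus inside $[0,l_i)$. Hence $\alpha|C|\le y$, and $|S|/\bar\alpha\le|C|\le2y$.

In both cases
$$|S|/\bar\alpha\le2y+\min\{\lambda,2^my\}-\min\{\lambda,2y\}.$$
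Sum the right side over $i\ge0$. The first term gives $4c$. The difference telescopes to $m-1$ terms, each at most $\lambda$. Symmetrically, the gaps $(r_i,r_{i+1})$ contribute at most $4(1-c)+(m-1)(1-\lambda)$. The sum in (7) is therefore at most $m+3$, which proves (5). ∎

By (9),
$$\mathcal D_a(\alpha)<1+\frac{1+2/\ln2}{\tau}<1+\frac{2+\ln8}{\tau}=\mathcal D_{mg}(\alpha)$$
for every $\alpha$. If $t_d$ denotes the right side of (3), the bound $\mathcal D_2$ of [1] has the form $1+d_1+\sum_{d>d_1}2t_d$. It therefore always exceeds the bound $\sum_{d\ge0}\min\{1,t_d\}$ given by (3). Some values follow.

| $\alpha$ | $\mathcal D_1$ | $\mathcal D_{mg}$ | $\min\{\mathcal D_a,\mathcal D_b\}$ |
|---|---|---|---|
| 0.125 | 3.53 | 2.96 | 2.12 |
| 0.5 | 13 | 6.89 | 6 |
| 0.9 | 91.7 | 39.7 | 17 |
| 0.99 | 971 | 407 | 110 |

## IV. Tightness of the Bounds

For a given source, define the worst-case tail and mean by
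$$W(d)=\sup_{n,\,x^n}\Pr(D>d\mid x^n),\qquad \mathcal E=\sup_{n,\,x^n}\mathbb E(D\mid x^n).$$

**Theorem 2.**

*(a) Let $\alpha=2^{-k}$ with an integer $k\ge3$. Over all memoryless sources with largest letter probability $\alpha$, the supremum of $W(d)$ is $\alpha^d(1+2d\log(1/\alpha))$ for every $d$, and the supremum of $\mathcal E$ is $\mathcal D_a(\alpha)$.*

*(b) Every non-dyadic memoryless source has $W(d)\ge\alpha^d$ and $\mathcal E\ge1/\bar\alpha$.*

*(c) For the binary sources $(\alpha,\bar\alpha)$,*
$$\liminf_{\alpha\to1}\frac{\mathcal E-1/\bar\alpha}{\log(1/\bar\alpha)}\ge\frac12,\qquad \limsup_{\alpha\to1}\frac{\mathcal E-1/\bar\alpha}{\log(1/\bar\alpha)}=1 .$$

Some assumption is needed in (b), since the uniform binary source has no delay.

To prove the theorem we design an unfavorable interval and then find a history that imitates it. Call a point an *obstacle* for $I$ if it is the midpoint of a binary interval $B\not\subseteq I$. Every binary interval with that point in its interior contains $B$. So a word is blocked whenever the image of its cell in $I$ has an obstacle in its interior.

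Blocking a given word is an open condition on the endpoints of $I$. Indeed, its negation is a system of weak inequalities between endpoints, for one of locally finitely many binary intervals.

**Lemma 2.** *Consider a non-dyadic memoryless source. If an interval $I\subseteq[0,1)$ blocks a finite set of words, then so does $\mathcal I(x^n)$ for some history $x^n$.*

*Proof.* First, some letter $z$ has $\log p_z$ irrational. Otherwise we could write $p_x=2^{-n_x}\zeta^{e_x}$, with $\zeta=2^{1/q}$ and integers $n_x$ and $0\le e_x<q$. The numbers $1,\zeta,\ldots,\zeta^{q-1}$ are linearly independent over the rationals. So $\sum p_x=1$ would force every $e_x$ to vanish, and the source would be dyadic.

Blocking is invariant under scaling by a power of two. For intervals shorter than 2 it is also invariant under integer translation. By openness, it suffices to approximate $I=[a,b)$ by intervals $2^k\mathcal I(x^n)-i$ with $k,i$ integers.

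Fix $0<\delta<b-a$ and an integer $N\ge2/\delta$. The two words $010^L$ and $100^L$ have the same probability $\rho$, and their values of $f$ differ by $\Delta=p_0-p_0^2$. Choose $L$ so large that $\rho\le\delta\Delta/4$.

Starting from $T_0=(b-a-\delta,\,b-a)$, choose open intervals $T_0\supseteq T_1\supseteq\cdots\supseteq T_N$ such that $t\mapsto t\Delta\rho^{-j}$ maps $T_j$ onto an integer translate of $(\delta/2,\delta)$, for $1\le j\le N$. This is possible because the image of $T_{j-1}$ under that map has length at least 2. Since $\log p_z$ is irrational, there are integers $\nu\ge0$ and $k$ with
$$t=2^kp_z^\nu\rho^N\in T_N .$$

Consider the histories consisting of $\nu$ copies of $z$ followed by blocks $v_N,\ldots,v_1$, each equal to $010^L$ or $100^L$. All of them have $2^kP(x^n)=t$, which is within $\delta$ of $b-a$. Changing $v_j$ from the first word to the second increases $2^kf(x^n)$ by $t\Delta\rho^{-j}$. Modulo 1, this is a step of size between $\delta/2$ and $\delta$.

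Changing the $N$ blocks one at a time therefore carries $2^kf(x^n)$ around the whole circle. At some stage it is within $\delta$ of $a$ modulo 1. Since $\delta$ is arbitrary, the lemma follows. ∎

Call $0<y_1<\cdots<y_N<1$ a *ladder* if there are $s>0$ and integers $k_i$ such that
$$y_{i+1}-y_i=s2^{k_i}\quad\text{and}\quad y_{i+1}>2y_i\qquad(1\le i<N).$$
A single point is a ladder.

**Lemma 3.** *Consider a non-dyadic memoryless source, a ladder, and a finite set of words. Suppose each word either consists of zeros or has some $y_i$ in the interior of its cell. Then some history blocks all these words. The same holds with the points $1-y_i$ in place of the $y_i$.*

*Proof.* Map $[0,1)$ onto an interval $I\subset(0,1)$ by $y\mapsto\frac12+2^{-k}(y-y_N)/s$, with $k$ large. The image $\frac12$ of $y_N$ is an obstacle.

The $k_i$ are strictly increasing, so for $i<N$ the image of $y_i$ is an odd multiple of $2^{k_i-k}$. It is thus the midpoint of a binary interval of half-length $2^{k_i-k}$. Its distance from the left edge of $I$ is $2^{-k}y_i/s<2^{k_i-k}$, so it is an obstacle too. For the points $1-y_i$, reflect $I$ about $\frac12$.

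By openness, we may move the left edge of $I$ to a nearby irrational point. Then all words $0^d$ are blocked as well. Apply Lemma 2. ∎

*Proof of Theorem 2.* (a) Start from the uniform source on $2^k$ letters. Reduce the first and last probabilities by a small $\eta>0$, and insert a new letter occupying $[\frac38-\eta,\frac38+\eta)$. The old interior boundaries below $\frac38$ move left by $\eta$, and those above it move right by $\eta$. The new source is non-dyadic and has largest probability $\alpha$.

Fix $d\ge1$. As $\eta\to0$, the level-$d$ cells that avoid the new letter tend to the binary intervals of length $\alpha^d$, and we name them by their limits. For $1\le j\le kd$, write $j=ki+h$ with $0\le i<d$ and $1\le h\le k$.

- For $j\ge2$, the cell tending to $[2^{-j},2^{-j}+\alpha^d)$ has left end $(\alpha-\eta)^i(2^{-h}\pm\eta)$. The plus sign occurs only for $h=1$, and then $i\ge1$. Since $(1-\eta/\alpha)(1+2\eta)<1$, the left end is always below $2^{-j}$.
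- For $j\ge1$, the cell tending to $[1-2^{-j}-\alpha^d,1-2^{-j})$ has right end $1-(\alpha-\eta)^i(2^{-h}-\eta)$, which is above $1-2^{-j}$.

Together with the first and last cells, these are $2kd+1$ distinct cells, because $\alpha^d\le1/8$. For small $\eta$, each has a point of
$$F=\{2^{-j},\,1-2^{-j}:j\ge1\}$$
in its interior. The points of $F$ are obstacles for $I=[\eta',1-\eta')$, so this interval blocks all these cells when $\eta'>0$ is small enough.

The construction works simultaneously for any finite set of levels. Apply Lemma 2 and let $\eta\to0$. The blocked length at each of these levels approaches $(2kd+1)\alpha^d$, which is the right side of (3). Both claims follow from (2) and Theorem 1.

(b) Apply Lemma 3 to one interior point of the cell of $M^L$, where $M$ is a likeliest letter. The resulting history blocks $M^d$ for all $d\le L$. Let $L\to\infty$.

(c) The upper limit is at most 1 by (5). For the lower bounds let $\alpha>1/2$, so that the source is non-dyadic. Fix $0<\delta<1/4$, put $\tau=\ln(1/\alpha)$, and define
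$$\theta(z)=-\frac{\ln(1-z)}{\tau}=\sum_{\nu\ge1}\frac{z^\nu}{\nu\tau},\qquad\text{so that}\qquad 1-z=\alpha^{\theta(z)}.$$
Suppose that
$$N-2\delta<\theta(z)<N\quad\text{for an integer }N\ge1. \tag{10}$$
Then $1-z$ is interior to $[\alpha^N,\alpha^{N-1})$, the cell of $0^{N-1}1$. Its relative position in this cell is less than $(\alpha^{-2\delta}-1)/(\alpha^{-1}-1)$, which is at most $2\delta$ by convexity. It is therefore interior to the cell of $0^{N-1}10^i$ whenever $\alpha^i\ge2\delta$. These cells have total length at least
$$\alpha^{N-1}(1-2\delta)\ge(1-z)(1-2\delta). \tag{11}$$

We now build a ladder many of whose points satisfy (10). Consider two settings:

1. $\alpha$ is arbitrary and close to 1. Take $r=1$, $k=\lfloor\log(1/\tau)\rfloor$ and $s=2^k\tau$.
2. $r\ge1$ is a fixed integer and $k$ is a large integer. Take $\tau=1/(r!\,2^k)$ and $s=1$.

In both settings $s\le1$ and $1/\tau\le2\,r!\,2^k$, and $s^\nu/(\nu\tau2^k)$ is a positive integer for $1\le\nu\le r$. In particular $s2^{-k}\ge\tau$.

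Let $k/(r+1)<j\le k$ and $\nu_0=\lfloor k/j\rfloor$, so that $1\le\nu_0\le r$. In the series for $\theta(s2^{-j})$, the terms with $\nu\le\nu_0$ are positive integers. The others sum to at most $4\,r!\,2^{k-j(\nu_0+1)}$. This is at most $\delta/2$ unless
$$0<j(\nu_0+1)-k<\log(8\,r!/\delta),$$
which excludes at most $r\log(8\,r!/\delta)$ values of $j$.

For each remaining $j$ there is thus an integer $N_j\ge1$ with
$$N_j<\theta(s2^{-j})\le N_j+\delta/2 .$$
On $[0,1/2]$ we have $1/\tau\le\theta'\le2/\tau$. The points $s2^{-j}$, $j\le k$, are at least $\tau$ apart, so the $N_j$ are distinct. The same derivative bounds show that $z_j=s2^{-j}-\delta\tau$ satisfies (10) with $N=N_j$.

The points $z_k<\cdots<z_1$ form a ladder. Apply Lemma 3 to the points $1-z_j$. The words $0^d$ contribute arbitrarily close to $1/\bar\alpha$. Adding (11) over the remaining $j$, and using $\sum z_j\le1$, gives
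$$\mathcal E\ge\frac1{\bar\alpha}+(1-2\delta)\frac{r}{r+1}\,k-O_{r,\delta}(1).$$
Here $k=\log(1/\bar\alpha)+O_r(1)$. Let $k\to\infty$ and then $\delta\to0$. Setting 1 gives the claim on the lower limit. Setting 2, with $r$ arbitrarily large, gives the claim on the upper limit. ∎

## V. Improving the Tail Bound for a Given Source

For a non-dyadic source, Theorems 1 and 2 place $W(d)/\alpha^d$ between 1 and $O(d)$. Its growth depends on the order of the alphabet and on the arithmetic nature of $\alpha$.

**Theorem 3.** *Fix a non-dyadic memoryless source, and let $d\to\infty$.*

*(a) If $\max\{p_0,p_{K-1}\}<\alpha$, then $W(d)=\Theta(\alpha^d)$.*

*(b) If $\max\{p_0,p_{K-1}\}=\alpha$ and $\log\alpha$ is rational, then $W(d)=\Theta(d\alpha^d)$.*

*(c) If $\max\{p_0,p_{K-1}\}=\alpha$ and $\log\alpha$ is irrational, then $W(d)/\alpha^d\to\infty$. If in addition only one letter has probability $\alpha$, then $W(d)=o(d\alpha^d)$.*

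*Proof.* (a) By (6), at most $\lceil\log(1/p_0)\rceil$ of the points $l_i$ lie in $[p_0^{j+1},p_0^j)$. For $j<d$, the level-$d$ cell of such a point has a word beginning with $0^j$, and hence length at most $p_0^j\alpha^{d-j}$. The level-$d$ cells containing some $l_i$ therefore have total length at most
$$p_0^d+\lceil\log(1/p_0)\rceil\,\alpha^d\sum_{j=0}^{d-1}(p_0/\alpha)^j. \tag{12}$$
This is $O(\alpha^d)$ when $p_0<\alpha$. The same estimate holds for the points $r_i$, with $p_{K-1}$ in place of $p_0$. The lower bound is Theorem 2(b).

*Lower bounds in (b) and (c).* Reversing the alphabet reflects all intervals and preserves the delay, so assume $p_0=\alpha$. Put $h=p_1/\alpha\le1$. For $0\le n<d$, the word $0^{d-n-1}10^n$ has the cell $\alpha^d[\alpha^{-n},\alpha^{-n}+h)$.

Suppose we find integers $0\le n_1<\cdots<n_N$ and numbers $Y_i$ such that, for some $s>0$ and integers $k_i$,
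$$\alpha^{-n_i}<Y_i<\alpha^{-n_i}+h,\qquad Y_{i+1}-Y_i=s2^{k_i},\qquad Y_{i+1}>2Y_i. \tag{13}$$
Then for every $d>n_N$ the points $\alpha^dY_i$ form a ladder, and Lemma 3 gives $W(d)\ge Nh\alpha^d$.

In case (b), write $\alpha^r=2^{-m}$ with integers $r\ge1$ and $m\ge2$. Take $n_i=r(i-1)$, $Y_i=2^{m(i-1)}+h/2$ and $s=2^m-1$. This permits $N=\lceil d/r\rceil$, and (3) gives the matching upper bound.

In case (c) we satisfy (13) for every $N$ by induction. Fix $n_1=0$ and $Y_1=1+h/2$, and regard $Y_i=Y_1+s\sum_{j<i}2^{k_j}$ as a function of $s$. Suppose (13) holds for $N$ points, for all $s$ in a bounded open interval $T\subset(0,\infty)$. The equation $Y_{N+1}=\alpha^{-n}+h/2$, with $k_N=k$, has the solution
$$s=\frac{\alpha^{-n}-1}{2^k+\sum_{j<N}2^{k_j}} .$$
Since $\log\alpha$ is irrational, we can let $n,k\to\infty$ so that $\alpha^{-n}2^{-k}$ tends to a point of $T$. Eventually this $s$ lies in $T$, with $n>n_N$ and $Y_{N+1}>2Y_N$. All inequalities in (13) are strict, so they hold for $N+1$ points on a neighborhood of this $s$. Hence $W(d)/\alpha^d\to\infty$.

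*Upper bound in (c).* Now 0 is the only likeliest letter, so $\mu=\max_{x\ne0}p_x/\alpha<1$. By the analogue of (12), the cells containing some $r_i$ contribute $O(\alpha^d)$. So does the first cell. It remains to treat the points $l_i\ge\alpha^d$.

With $s=1/P(x^n)$, the construction of Section III gives increasing integers $k_i$ with
$$l_i-l_{i+1}=s2^{-k_i}\le l_i<2s2^{-k_i}.$$
The relevant $k_i$ lie in the window of integers $k$ with $\alpha^d/2<s2^{-k}<1$, which has $\Theta(d)$ elements.

Fix $L$. Call $l_i$ *sparse* if the word of its level-$d$ cell has at most $L$ nonzero letters. The other points contribute $O(d\mu^L\alpha^d)$. Since $L$ is arbitrary, it suffices to show that there are $o(d)$ sparse points, uniformly over histories.

Let $A\subset[0,1]$ be the set of points represented by infinite words with at most $L$ nonzero letters. It is the continuous image of a countable compact set of words, and so is countable and compact. Fix a positive integer $T$. Then
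$$A'=\{(a-a')/\xi:\ a,a'\in A,\ \xi\in[1,2)\cap2^{-T}\mathbb Z\}$$
is also countable and compact.

All but $O(1+d/T)$ sparse points $l_i$ are followed by a sparse point $l_{i'}$ with $k_i<k_{i'}\le k_i+T$. For such a pair,
$$l_i-l_{i'}=\xi s2^{-k_i}\quad\text{with }\xi\in[1,2)\cap2^{-T}\mathbb Z .$$
For each $k$, let $j=j(k)$ be the integer for which $u_k=\alpha^{-j}s2^{-k}$ lies in $[\alpha/2,1/2)$. Given a positive integer $T'$, all but $O(T')$ values of $k$ in the window have $0\le j\le d-T'$.

If $k_i$ is one of these values, then $l_i,l_{i'}<\alpha^j$, so both words begin with $0^j$. Deleting this prefix shows that each of $\alpha^{-j}l_i$ and $\alpha^{-j}l_{i'}$ exceeds a point of $A$ by an amount in $[0,\alpha^{T'})$. Hence $u_{k_i}$ is within $\alpha^{T'}$ of $A'$.

This neighborhood of $A'$ is a finite union of intervals whose total length tends to zero as $T'\to\infty$. Modulo $\log(1/\alpha)$, the numbers $\log u_k$ form an orbit of an irrational rotation. So for any $\varepsilon>0$ we can choose $T'$ such that, for large $d$ and every $s$, at most $\varepsilon d$ values of $k$ in the window have $u_k$ in that neighborhood.

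The number of sparse points is therefore at most $\varepsilon d+O(d/T+T')$. Let $d\to\infty$. Since $\varepsilon$ and $T$ are arbitrary, this number is $o(d)$. ∎

*Example.* For the ternary source $(0.9,0.05,0.05)$, the ratio $W(d)/0.9^d$ tends to infinity, but sublinearly. With the order $(0.05,0.9,0.05)$ it is bounded. For the binary source with $\alpha=1/\sqrt2$, the ratio $W(d)/\alpha^d$ grows linearly.

## VI. Sources with Memory

For a source with memory, the encoder subdivides each interval according to the conditional letter probabilities. Cells now depend on the history, and empty cells are ignored. Equation (2), Lemma 1 and inequality (8) did not use independence, and remain valid.

**Theorem 4.** *Consider a finite-alphabet source whose conditional letter probabilities are all at most $\alpha<1$. Then (3) and (4) hold for every history, and*
$$\mathbb E(D\mid x^n)\le\frac1{\bar\alpha}+2\log\frac1{\bar\alpha}+2. \tag{14}$$
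*Conversely, for every $1/2<\alpha<1$ there are a ternary source of this kind and a history with*
$$\mathbb E(D\mid x^n)\ge\frac1{\bar\alpha}+2\log\frac1{\bar\alpha}-6. \tag{15}$$

*Proof.* Bounds (3) and (4) follow from (8) as before. Let $m=\lfloor\log(1/\bar\alpha)\rfloor$ and $v=2^{-m}/\bar\alpha\in[1,2)$. In (7), bound the terms assigned to the first $m$ gaps on each side by 1. Bound the others using Lemma 1 and (6). The sum is at most
$$2m+2v\le2m+2+2\log v=2\log(1/\bar\alpha)+2,$$
which proves (14).

For (15), let the first letter split $[0,1)$ at $\frac14+\eta$ and $\frac12-\eta$, and take the middle letter as the history. After rescaling, there are obstacles that tend to the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le m$, as $\eta\to0$. Take $\eta$ small.

Put $t_j=\frac43\,2^{-j}$. For $j=m,m-1,\ldots,2$, split the cell containing $\frac12$ in two at $t_j$. At the next letter, split the cell containing $\frac12$ in two at $1-t_j$. Each piece cut off has length at least $t_m\ge\bar\alpha$, and is at most half of its parent. So all conditional probabilities are at most $\alpha$.

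The $2(m-1)$ cells that are split are blocked. The two that are split at stage $j$ have lengths at least $1-t_j$ and $1-\frac32t_j$. Their total length over all stages is therefore at least
$$2(m-1)-\tfrac52\sum_{j\ge2}t_j\ge2m-4.$$

The pieces cut off, together with the final central cell, partition $[0,1)$, and each has an obstacle in its interior. Within each of these, choose at every later step a child of relative length $\alpha$ that keeps the obstacle in its interior. The other two children have total relative length $\bar\alpha<\alpha$. These nested cells, including the pieces themselves, contribute exactly $1/\bar\alpha$ to (2). Use the uniform distribution in all other contexts. Then $\mathbb E(D\mid x^n)\ge1/\bar\alpha+2m-4$, which implies (15). ∎

## VII. Summary

We proved history-independent bounds on the tail and the mean of the delay of a memoryless source, which are best possible when $\alpha=2^{-k}$, $k\ge3$. For every non-dyadic memoryless source, the worst-case expected delay lies between $1/\bar\alpha$ and $1/\bar\alpha+\lceil\log(1/\bar\alpha)\rceil+3$. The smallest coefficient of the logarithm in a bound of this form is 1 for memoryless sources, and 2 for sources with memory and conditional probabilities at most $\alpha$. For a non-dyadic memoryless source, the worst-case tail is of order $\alpha^d$ exactly when no likeliest letter is at an end of the alphabet.

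Three questions remain open: the exact worst case for other values of $\alpha$, the value of the lower limit in Theorem 2(c), and the precise growth of $W(d)/\alpha^d$ in Theorem 3(c).

## References

[1] O. Shayevitz, R. Zamir and M. Feder, "Bounded expected delay in arithmetic coding," *Proc. IEEE Int. Symp. Information Theory*, 2006. arXiv:cs/0604106.

[2] O. Shayevitz, E. Meron, M. Feder and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5470–5485, 2014. arXiv:1012.4225.

[3] F. Jelinek, *Probabilistic Information Theory*. McGraw-Hill, 1968.

[4] R. G. Gallager, lecture notes, as cited in [1].

[5] S. A. Savari and R. G. Gallager, "Arithmetic coding for finite-state noiseless channels," *IEEE Trans. Inf. Theory*, vol. 40, no. 1, pp. 100–107, 1994.

[6] T. S. Han and M. Hoshi, "Interval algorithm for random number generation," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, pp. 599–611, 1997.

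[7] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
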